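# Large-System Formulas at Every Size and SNR for Complex Gaussian Gram Matrices with Arbitrary Variance Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $W=HH^\dagger$, where $H$ is an $n\times m$ matrix with independent zero-mean circular complex Gaussian entries of arbitrary variances, and relate it to its large-system approximation without taking any limit. The mean eigenvalue distribution is exactly a signed average of large-system distributions. The mean of $\log\det(I+W)$ always lies between the values of the large-system formula at SNR offsets of about $-1.17$ dB and $+1.84$ dB, and neither offset can be improved. The error of that formula is also at most an explicit quantity $\Theta$. At every SNR, $\Theta$ is below one for Kronecker profiles, and at most $n/d$ when every row and column has $d$ equal nonzero variances. Finally, the outage probability obeys a Gaussian tail bound whose offset and variance proxy are at most of order $\Theta\log(2+\mathrm{SNR})$.

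**Index Terms.** Variance profile, deterministic equivalent, ergodic rate, outage probability, distributed antennas.

## I. Introduction

Let $W=HH^\dagger$, where $H$ is $n\times m$ with independent entries
$$h_{ij}\sim\mathcal{CN}(0,\phi_{ij}).\tag{1}$$
No condition is placed on $n$, $m$ or the nonnegative profile $\Phi=(\phi_{ij})$, which absorbs the transmit powers and the signal-to-noise ratio (SNR). We write $\mathcal I=\log\det(I+W)$ for the mutual information in nats, and $C(\Phi)=\mathbb E\,\mathcal I$.

Model (1) describes Rayleigh fading between $m$ users and $n$ distributed antennas. Auguin, Morales-Jimenez and McKay [1] computed the densities of $W$ and of its eigenvalues for $n=m=2$. They were motivated by the concern that asymptotic results need not describe a finite system. The asymptotic theory [2]–[4] solves
$$a_i=\frac1{1+\sum_j\phi_{ij}b_j},\qquad b_j=\frac1{1+\sum_i\phi_{ij}a_i}\tag{2}$$
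and approximates $C(\Phi)$ by
$$\bar C(\Phi)=-\sum_i\log a_i-\sum_j\log b_j-\sum_{i,j}\phi_{ij}a_ib_j.\tag{3}$$

Hachem, Loubaton and Najim [5] proved that $C-\bar C\to0$, along with a central limit theorem. They assume that $n$ and $m$ grow proportionally, that $\phi_{ij}=O(1/m)$, and that the column sums are bounded below. Recent work on general correlations [6] also concerns proportional growth. The resolvent comparison of [7] is non-asymptotic, but its error grows as a power of the SNR. At infinite SNR, the large-system value is identified in [8], while results on the random determinant require broad connectivity [9] or sufficiently small entries [10]. Alternatively, one can compare $C$ with a permanent [11], [12] and apply van der Waerden-type bounds [13]. This loses a constant per antenna even for the i.i.d. channel.

We show that the large-system theory controls every finite channel of the form (1). It determines the mean eigenvalue distribution exactly (Theorem 1). It gives the ergodic rate within an optimal 3 dB window, and with a per-antenna error that vanishes uniformly in the SNR as the links spread out (Theorem 2). It also bounds the outage probability at every level (Theorem 3).

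Two tools lead to Theorem 2, the central result. One is an exact finite-size version of (3). The other is an inequality stating that the null vector of a Gaussian matrix is at least as uneven as a uniformly random vector, whatever the variance profile.

## II. Main results

Equations (2) are the stationarity conditions of
$$\sum_{i,j}\phi_{ij}a_ib_j+\sum_i(a_i-\log a_i)+\sum_j(b_j-\log b_j),$$
which is strictly convex and coercive in $(\log a,\log b)$. They therefore have a unique positive solution, continuous in $\Phi$. Define
$$P_{ij}=a_i\phi_{ij}b_j,\qquad \theta_i=\max_jP_{ij},\qquad \Theta=\sum_i\theta_i.\tag{4}$$
By (2),
$$\sum_jP_{ij}=1-a_i,\qquad \sum_iP_{ij}=1-b_j,\tag{5}$$
so $\theta_i<1$. One may read $1/\theta_i$ as the effective number of links at antenna $i$. We also set
$$R=(I+HH^\dagger)^{-1},\qquad G=(I+H^\dagger H)^{-1},\qquad T=RH=HG.$$

Let $\mu(A)$ be the expected number of eigenvalues of $W$ in $A\subset(0,\infty)$. Given weights $r=(r_v)\in[0,\infty)^{n+m}$, replace each row or column $v$ of $\Phi$ by $\lfloor Nr_v\rfloor$ copies and divide all variances by $N$. Let $\bar\mu_r$ be the limit, as $N\to\infty$, of $N^{-1}$ times the resulting measure $\mu$. This is the usual large-system law [4].

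**Theorem 1 (Exact formulas).** *For every matrix of the form (1),*
$$C(\Phi)=-\sum_i\mathbb E\log R_{ii}-\sum_j\mathbb E\log G_{jj}-\sum_{i,j}\phi_{ij}\,\mathbb E\big[R_{ii}G_{jj}+|T_{ij}|^2\big].\tag{6}$$
*Moreover, with the signed measure $\nu(dx)=4e^{-2x}dx-\delta_0(dx)$ on $[0,\infty)$,*
$$\mu=\int\bar\mu_r\prod_v\nu(dr_v).\tag{7}$$

*Proof.* See Appendix A. Gaussian integration by parts gives (6). This identity implies a difference equation in the numbers of copies, whose solution is (7). ∎

The difference equation is a weighted form of Chapuy's trisection identity for one-face maps [14]. Correspondingly, (7) is an analytic counterpart of the tree model of [15].

Let $\gamma$ be Euler's constant and $\psi$ the digamma function. Put
$$\Delta_-(\theta)=\psi(1/\theta)+\log\theta,\qquad \Delta_+(\theta)=\psi(1+1/\theta)+\log\theta,$$
with $\Delta_\pm(0)=0$. Then $\Delta_+-\Delta_-=\theta$. The standard bounds $\log x-1/x<\psi(x)<\log x-1/(2x)$ give $\Delta_-\ge-\theta$ and $\Delta_+\le\theta/2$.

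**Theorem 2 (Ergodic rate).** *For every matrix of the form (1),*
$$\bar C\big(\tfrac12e^{1-\gamma}\Phi\big)\le C(\Phi)\le\bar C\big(e^{1-\gamma}\Phi\big),\tag{8}$$
*and both constants are best possible. Furthermore,*
$$-\Theta\le\sum_i\Delta_-(\theta_i)\le C(\Phi)-\bar C(\Phi)\le\sum_i\Delta_+(\theta_i)\le\frac\Theta2,\tag{9}$$
*and*
$$\sum_j\mathbb E\Big[(G_{jj}-b_j)\log\frac{G_{jj}}{b_j}\Big]\le\Theta.\tag{10}$$

*Proof.* See Appendices B and C. Identity (6) splits $C-\bar C$ into one term per row and a remainder of known sign. The null-vector inequality bounds each row term. ∎

**Theorem 3 (Outage probability).** *Consider (1) with $\Phi\ne0$. Let $\beta=\min\{\frac12,\min_ia_i,\min_jb_j\}$ and $V=6\Theta\log(1/\beta)$. For every integer $s\ge1$,*
$$\mathbb E\,e^{-s(\mathcal I-\bar C)}\le e^{s^2V}.\tag{11}$$
*Consequently, for every $t\ge0$,*
$$\mathbb P\big(\mathcal I\le\bar C-V-t\big)\le e^{-t^2/(4V)}.\tag{12}$$

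*Proof.* See Appendix D. ∎

If SNR denotes the largest row or column sum of $\Phi$, then (2) gives $V\le6\Theta\log(2+\mathrm{SNR})$.

**Remark 1 (Scope).** The bounds may be applied to $\Phi$ or to $\Phi^{\mathsf T}$, whichever is better. Formula (7) gives the one-point eigenvalue distribution and does not give the joint law. In the dense, fixed-SNR regime of [5], (9) gives an $O(1)$ error where $o(1)$ is known. Its strength is that it holds for all profiles, sizes and SNRs.

### A. Balanced profiles

Let $\Phi=\rho\Phi_0$, where $\Phi_0$ is $n\times n$, doubly stochastic, and has entries at most $1/d$. Then
$$a_i=b_j=a=\frac{2}{1+\sqrt{1+4\rho}},\qquad P=(1-a)\Phi_0,\qquad \Theta\le \frac nd.$$

**Corollary 1.** *For such a profile and every $\rho>0$,*
$$-\frac1d\le\frac{C(\rho\Phi_0)}n-\big(a-1-2\log a\big)\le\frac1{2d}.$$

No connectivity is assumed, and $d$ may grow arbitrarily slowly with $n$.

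**Remark 2 (Sharpness).** For a direct sum of i.i.d. $d\times d$ blocks, the upper bound $\sum_i\Delta_+(\theta_i)$ is attained as $\rho\to\infty$ (Appendix C). The same blocks are extremal in Bregman's permanent inequality [16].

These blocks also show that the exponent in (12) has the right order. Here $V\sim3(n/d)\log\rho$. For an integer $6\le k<d$, each block falls below rate $(d-k)\log\rho$ with probability $\rho^{-k^2+o(1)}$ [17]. The left side of (12) is then at least $e^{-(12+o(1))t^2/V}$ at some $t\sim(k-3)(n/d)\log\rho$.

### B. Kronecker models

A Kronecker-correlated Rayleigh channel has the same singular value law as (1) with a rank-one profile. In that case $P$ has rank one, and (5) gives
$$P_{ij}=\frac{(1-a_i)(1-b_j)}{\sum_k(1-a_k)}.$$
Hence $\Theta=\max_j(1-b_j)<1$. The total error $C-\bar C$ therefore lies between $-1$ and $\frac12$ nats for all dimensions, correlation matrices and SNRs.

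## III. Performance of a multiuser system with distributed antennas

Suppose $m$ single-antenna users send independent Gaussian signals to $n$ cooperating receive antennas. The receiver knows $H$, and the noise has unit variance.

*Design.* Let $\mathcal F$ be any set of feasible profiles, arising for instance from antenna placements and power allocations. If $\Phi_*$ maximizes $\bar C(e^{1-\gamma}\Phi)$ over $\mathcal F$, then (8) gives
$$C(2\Phi_*)\ge\bar C(e^{1-\gamma}\Phi_*)\ge\sup_{\Phi\in\mathcal F}C(\Phi).$$
A design optimized with the large-system formula is thus within 3 dB of the best ergodic sum rate, however small the system.

*Outage.* Let $R_{\rm out}(\epsilon)=\sup\{x:\mathbb P(\mathcal I<x)\le\epsilon\}$. For $0<\epsilon\le\frac12$,
$$-V-2\sqrt{V\log(1/\epsilon)}\le R_{\rm out}(\epsilon)-\bar C\le\Theta+2V+2\sqrt{\pi V}.\tag{13}$$
The lower bound is (12). For the upper bound, integrating (12) gives $\mathbb E(\bar C-\mathcal I)_+\le V+\sqrt{\pi V}$. By (9), $\mathbb E(\mathcal I-\bar C)_+\le\Theta/2+V+\sqrt{\pi V}$, and Markov's inequality finishes the argument.

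*Linear detection.* With a linear minimum mean-square error receiver, user $j$ achieves rate $-\log G_{jj}$. The large-system prediction is $-\log b_j$. In the setting of Corollary 1, (10) shows that the expected fraction of users whose rate differs from the prediction by at least $x>0$ nats is at most
$$\frac{1+\sqrt\rho}{d\,x(1-e^{-x})}.$$
Most individual rates are therefore predictable once $d\gg1+\sqrt\rho$, regardless of the size and geometry of the network.

## Appendix

### A. Proof of Theorem 1

*Step 1: identity (6).* Index the rows and columns of $H$ jointly by $u,v,k$. Extend $\phi_{uv}$ symmetrically, setting it to zero between two rows or two columns. For $\eta>0$ let
$$X=\begin{pmatrix}0&H\\-H^\dagger&0\end{pmatrix},\qquad \Gamma=(\eta I+X)^{-1},$$
and
$$\mathcal D(\eta)=\mathbb E\Big[\log\det(\eta I+X)+\sum_u\log\Gamma_{uu}+\frac12\sum_{u,v}\phi_{uv}(\Gamma_{uu}\Gamma_{vv}-\Gamma_{uv}\Gamma_{vu})\Big].$$
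At $\eta=1$ we have $\Gamma=\begin{pmatrix}R&-T\\T^\dagger&G\end{pmatrix}$, so (6) states that $\mathcal D(1)=0$.

We have $\|\Gamma\|\le1/\eta$, and $\Gamma_{uu}$ is real with $\Gamma_{uu}\ge\eta/(\eta^2+\|H\|^2)$. These bounds justify the differentiations below and show that $\mathcal D(\eta)\to0$ as $\eta\to\infty$.

Let $\Gamma^{(u)}$ be the inverse of $\eta I+X$ with row and column $u$ deleted. It does not depend on that row and column. For $k,v\ne u$, block inversion gives
$$\Gamma^{(u)}_{kv}=\Gamma_{kv}-\frac{\Gamma_{ku}\Gamma_{uv}}{\Gamma_{uu}},\qquad \frac{\Gamma_{ku}}{\Gamma_{uu}}=-\sum_{v\ne u}\Gamma^{(u)}_{kv}X_{vu}.$$
Using $\partial_\eta\Gamma=-\Gamma^2$ and the symmetry of $\phi_{uv}$, we obtain
$$\mathcal D'(\eta)=-\sum_{u}\sum_{k\ne u}\mathbb E\Big[\frac{\Gamma_{uk}\Gamma_{ku}}{\Gamma_{uu}}+\sum_{v\neq u}\phi_{uv}\Gamma_{uu}\Gamma_{vk}\Gamma^{(u)}_{kv}\Big].$$
In Wirtinger derivatives, Gaussian integration by parts reads $\mathbb E[X_{vu}F]=-\phi_{uv}\mathbb E[\partial F/\partial X_{uv}]$. Since $\partial\Gamma_{uk}/\partial X_{uv}=-\Gamma_{uu}\Gamma_{vk}$,
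$$\mathbb E\frac{\Gamma_{uk}\Gamma_{ku}}{\Gamma_{uu}}=-\sum_{v\ne u}\mathbb E\big[X_{vu}\Gamma^{(u)}_{kv}\Gamma_{uk}\big]=-\sum_{v\ne u}\phi_{uv}\mathbb E\big[\Gamma^{(u)}_{kv}\Gamma_{uu}\Gamma_{vk}\big].$$
Thus $\mathcal D'=0$, which proves (6).

*Step 2: two reformulations.* We have $1-G_{jj}=\sum_i\bar h_{ij}T_{ij}$, together with
$$\partial T_{ij}/\partial h_{ij}=R_{ii}G_{jj},\qquad \partial G_{jj}/\partial h_{ij}=-\bar T_{ij}G_{jj}.$$
Integration by parts gives
$$\begin{aligned}\mathbb E[1-G_{jj}]&=\sum_i\phi_{ij}\mathbb E[R_{ii}G_{jj}],\\ \mathbb E[(1-G_{jj})\log G_{jj}]&=\sum_i\phi_{ij}\mathbb E\big[R_{ii}G_{jj}\log G_{jj}-|T_{ij}|^2\big].\end{aligned}\tag{14}$$

Given $H$, draw $w\sim\mathcal{CN}(0,G)$, and set
$$y_j=|w_j|^2,\qquad Y_i=\sum_j\phi_{ij}y_j,\qquad p_{ij}=\frac{\phi_{ij}y_j}{1+Y_i}.$$
Write $\mathbb E^{(i)}$ when $w$ is instead drawn with covariance $G^{(i)}$, the matrix $G$ computed without row $i$ of $H$.

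Condition on the rows other than $i$. Put $\Lambda=\mathrm{diag}(\phi_{ij})_j$, $M=\Lambda^{1/2}G^{(i)}\Lambda^{1/2}$ and $\zeta=\Lambda^{1/2}w$, so that $Y_i=|\zeta|^2$. Row $i$ equals $g^\dagger\Lambda^{1/2}$ for a standard Gaussian vector $g$, and
$$R_{ii}^{-1}=1+g^\dagger Mg,\qquad \sum_j\phi_{ij}|T_{ij}|^2=\frac{g^\dagger M^2g}{(1+g^\dagger Mg)^2}.$$
Under $\mathbb E^{(i)}$, $\zeta$ has the law of $M^{1/2}g$. The density of $\mathcal{CN}(0,G)$ relative to $\mathcal{CN}(0,G^{(i)})$ is $R_{ii}^{-1}e^{-|g^\dagger\zeta|^2}$. These two facts give, for any $f$ for which the expectations exist,
$$-\mathbb E\log R_{ii}=\mathbb E^{(i)}\log(1+Y_i),\qquad \mathbb E[R_{ii}f(w)]=\mathbb E^{(i)}\frac{f(w)}{1+Y_i}.\tag{15}$$

Averaging the same density over $g$ gives
$$\mathbb E\log(1+Y_i)=\mathbb E^{(i)}\Big[\Big(\frac{1+\operatorname{tr}M}{1+Y_i}-\frac{\zeta^\dagger M\zeta}{(1+Y_i)^2}\Big)\log(1+Y_i)\Big].$$
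Integration by parts in $\zeta$ gives $\mathbb E^{(i)}[Y_if(Y_i)]=\mathbb E^{(i)}[f(Y_i)\operatorname{tr}M+f'(Y_i)\zeta^\dagger M\zeta]$. Taking $f(x)=\log(1+x)/(1+x)$, we find
$$\mathbb E\log(1+Y_i)=\mathbb E^{(i)}\Big[\log(1+Y_i)-\frac{\zeta^\dagger M\zeta}{(1+Y_i)^2}\Big]=-\mathbb E\log R_{ii}-\sum_j\phi_{ij}\mathbb E|T_{ij}|^2.$$
With the first line of (14), this turns (6) into
$$C=\sum_i\mathbb E\log(1+Y_i)-\sum_j\mathbb E\big[\log G_{jj}+1-G_{jj}\big].\tag{16}$$

Alternatively, eliminate $|T_{ij}|^2$ from (6) using the second line of (14). Since $\mathbb E[y_j(\log y_j+\gamma)\mid H]=G_{jj}(1+\log G_{jj})$, (15) then gives
$$C=\sum_i\mathbb E^{(i)}\Big[\log(1+Y_i)-\sum_jp_{ij}(\log y_j+\gamma)\Big]-\sum_j\mathbb E[G_{jj}\log G_{jj}].\tag{17}$$

*Step 3: formula (7).* The terms of (16) have the following meanings:

- $\mathbb E\log(1+Y_i)$ is the increase in $C$ when an independent copy of row $i$ is appended.
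- $-\mathbb E\log G_{jj}$ is the decrease in $C$ when column $j$ is deleted.
- $\mathbb E\operatorname{tr}(I-G)$ is the derivative of $C(\rho\Phi)$ at $\rho=1$.

For integer $r$, let $M_k(r)=\mathbb E\operatorname{tr}W^k$ for the profile with $r_v$ copies of each row or column $v$. Apply (16) to $\rho$ times this profile and to its transpose, average the two identities, and differentiate $k\ge1$ times at $\rho=0$. With $e_v$ the unit vectors, this gives
$$(k+1)M_k(r)=\sum_v\frac{r_v}2\big[M_k(r+e_v)-M_k(r-e_v)\big].\tag{18}$$

By Wick's formula, $M_k$ is a polynomial in $r$ of degree at most $k+1$. Its homogeneous part $\bar M_k$ of degree $k+1$ comes from the at most $4^k$ noncrossing pairings. Thus
$$\int x^k\,d\bar\mu_r=\lim_{N\to\infty}\frac{M_k(\lfloor Nr\rfloor)}{N^{k+1}}=\bar M_k(r)\le(4\max\phi_{ij})^k\Big(\sum_vr_v\Big)^{k+1}.$$

Define monic polynomials $Q_l$ of degree $l$ by
$$\sum_{l\ge0}Q_l(x)\frac{u^l}{l!}=\Big(\frac{1+u/2}{1-u/2}\Big)^x.$$
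Applying $u\partial_u$ shows that $\frac x2[Q_l(x+1)-Q_l(x-1)]=lQ_l(x)$. Expand $M_k$ in the basis $\prod_vQ_{l_v}(r_v)$. By (18), only terms with $\sum_vl_v=k+1$ occur. Hence $M_k$ is obtained from $\bar M_k$ by replacing each $r_v^l$ with $Q_l(r_v)$.

Now $Q_0(1)=1$ and $Q_l(1)=l!\,2^{1-l}$ for $l\ge1$. These are the moments of $\nu$, so
$$M_k(1,\dots,1)=\int\bar M_k(r)\prod_v\nu(dr_v).$$
After multiplication by $x$, the two sides of (7) therefore have the same moments. Their total variations have finite exponential moments, by Gaussianity on the left and the bound on $\bar M_k$ on the right. The two measures coincide. ∎

### B. Inequalities for null vectors

For real $d>1$, let $Z_d/d$ have the $\mathrm{Beta}(1,d-1)$ law. Then $\mathbb EZ_d=1$, and
$$-\mathbb E\log Z_d=\gamma+\Delta_-(1/d),\qquad \mathbb E[Z_d\log Z_d]=1-\gamma-\Delta_+(1/d).$$
Put $\ell_u(z)=ze^{-u/z}$ for $u>0$.

**Lemma 1.** *Let $w$ span the kernel of an $(N-1)\times N$ matrix with independent $\mathcal{CN}(0,\sigma_{ij})$ entries, where all $\sigma_{ij}>0$.*

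*(a) Let $\pi$ be a probability vector with $0<\pi_j\le1/d$, let $c_j>0$, and put $z_j=c_j|w_j|^2/\sum_k\pi_kc_k|w_k|^2$. Then, for all $u>0$,*
$$\sum_j\pi_j\,\mathbb E\,\ell_u(z_j)\ge\mathbb E\,\ell_u(Z_d).\tag{19}$$

*(b) For all $i,j$, the ratio $\sigma_{ij}|w_j|^2/\sum_k\sigma_{ik}|w_k|^2$ has the law of $U\tau$, where $U$ is uniform on $[0,1]$ and $\tau\in[0,1]$ is independent of $U$.*

*Proof.* For (b), condition on the rows other than $i$. After coordinate $k$ is multiplied by $\sqrt{\sigma_{ik}}$, their kernel is a two-dimensional space in which row $i$ selects a uniformly random line. Take $\tau$ to be the squared norm of the projection of the $j$th unit vector onto this space.

For (a), rescale the columns so that $c_j=1$. We derive a one-sided version of the Stein equation of the Beta law (see [18]), working with one pair of coordinates at a time.

*The density of a pair.* Condition on columns $3,\dots,N$, which form a matrix $K$ of full column rank. Let $q$ be a unit vector orthogonal to its range. Let $h_1,h_2$ be the first two columns, and put $\xi_l=q^\dagger h_l$. With $K^+$ the pseudoinverse, we may take
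$$w=\big(\xi_2,\ -\xi_1,\ -K^+(h_1\xi_2-h_2\xi_1)\big).$$
Then $y_1=|\xi_2|^2$ and $y_2=|\xi_1|^2$ are independent exponentials, with rates $\alpha_1,\alpha_2$ say.

Gaussian regression gives $\mathrm{diag}(\sqrt{\pi_j})_{j\ge3}K^+h_l=\omega_l\xi_l+g_l$. Here $\omega_l$ is deterministic, $g_l\sim\mathcal{CN}(0,B_l)$, and $\xi_1,\xi_2,g_1,g_2$ are independent. With $\omega=\omega_1-\omega_2$,
$$S:=\sum_k\pi_k|w_k|^2=\pi_1y_1+\pi_2y_2+|\omega\xi_1\xi_2+g_1\xi_2-g_2\xi_1|^2.$$

Consider the measure on $(0,\infty)^2$ defined by
$$\mathsf m(F)=\int_0^\infty\mathbb E F(tz_1,tz_2)\,e^{-t}\frac{dt}t=\int_0^\infty\mathbb E\big[F(\lambda y_1,\lambda y_2)e^{-\lambda S}\big]\frac{d\lambda}\lambda.$$
Put $x_l=\lambda y_l$ and $B_x=I+x_1B_1+x_2B_2$. The average of $e^{-\lambda S}$ over $g_1,g_2$ is
$$\frac{1}{\det B_x}\exp\Big(-\pi_1x_1-\pi_2x_2-\frac{x_1x_2}{\lambda}\,\omega^\dagger B_x^{-1}\omega\Big).$$
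Given $\lambda$, the pair $x$ has density $\alpha_1\alpha_2\lambda^{-2}e^{-(\alpha_1x_1+\alpha_2x_2)/\lambda}$. Integrating over $\lambda$ shows that $\mathsf m$ has density
$$\varrho(x)=\frac{\alpha_1\alpha_2\,e^{-\pi_1x_1-\pi_2x_2}}{\det B_x\,\big(\alpha_1x_1+\alpha_2x_2+x_1x_2\,\omega^\dagger B_x^{-1}\omega\big)^2}.\tag{20}$$

On a segment $x_1+x_2=s$, we have $B_x=x_1(B_1+I/s)+x_2(B_2+I/s)$. Diagonalize these two positive definite matrices simultaneously by congruence. Then $x_1x_2\,\omega^\dagger B_x^{-1}\omega$ becomes a nonnegative combination of the concave functions $x_1x_2/(x_1+cx_2)$ with $c>0$. Since $\log\det B_x$ is also concave, $\varrho$ is log-convex on the segment, and hence convex.

*The pair inequality.* Let $f''\ge0$ be continuous with compact support in $(0,\infty)$, let $f'(0)=0$, and put
$$F=x_1x_2\big(f''(x_1)+f''(x_2)\big)+(x_2-x_1)\big(f'(x_1)-f'(x_2)\big).$$
This is integrable because $|F|=O(x_1+x_2)$ and $z_j\le1/\pi_j$.

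Along $x=(t,s-t)$, $F$ is the derivative of $\chi(t)=t(s-t)[f'(t)-f'(s-t)]$. The function $\chi$ vanishes at the endpoints, is odd about $s/2$, and is nonnegative for $t\ge s/2$. As $\varrho'$ is increasing in $t$, we get $\int F\varrho\,dt=-\int\chi\varrho'\,dt\le0$. Therefore $\mathsf m(F)\le0$.

Now remove the conditioning. Evaluating $\mathsf m(F)$ from its definition gives $\int f''(u)[A_{12}(u)+A_{21}(u)]\,du\le0$, where
$$A_{jk}(u)=\mathbb E\big[(uz_k/z_j+z_k-z_j)e^{-u/z_j}\big].$$
These functions are continuous, and both $f''$ and the pair were arbitrary. Thus $A_{jk}+A_{kj}\le0$ whenever $j\ne k$.

*Comparison.* Let $L(u)$ and $L_*(u)$ be the left and right sides of (19). Since $\sum_k\pi_kz_k=1$,
$$uL''-L'-L=\sum_{j,k}\pi_j\pi_kA_{jk}\le\sum_j\pi_j^2A_{jj}\le-\frac udL'.$$
For $L_*$ the two ends are equal, as one sees by integrating the derivative of $z(1-z/d)^{d-1}e^{-u/z}$ over $(0,d)$. Hence $E=L-L_*$ satisfies
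$$uE''+(u/d-1)E'-E\le0,$$
and it tends to zero at $0$ and $\infty$. At a negative minimum of $E$ the left side would be positive. So $E\ge0$. ∎

**Lemma 2.** *Assume all $\phi_{ij}>0$, allowing $n=0$, and define $y_j$ and $p_{ij}$ as in Appendix A. Let $\pi_0,\dots,\pi_m$ be positive with sum one, and suppose $\pi_j\le\theta<1$ for $j\ge1$. For $c_j>0$, put $z_j=c_jy_j$ and $S=\pi_0+\sum_{j\ge1}\pi_jz_j$. Then*
$$\mathbb E\Big[\log S-\sum_{j\ge1}\pi_j(\log z_j+\gamma)\Big]\ge\Delta_-(\theta),\tag{21}$$
$$\mathbb E\Big[\log S-\sum_{j\ge1}\frac{\pi_jz_j}S(\log z_j+\gamma-1)\Big]\le\Delta_+(\theta).\tag{22}$$
*Moreover, for all $i,j$,*
$$\mathbb E\log p_{ij}\le\log(2\,\mathbb Ep_{ij})-1.\tag{23}$$

*Proof.* Let $A$ be an independent $n\times N$ matrix with i.i.d. $\mathcal{CN}(0,1/N)$ entries. Append $m+N-n-1$ standard Gaussian rows to $[H\ A]$. The kernel of the resulting matrix is a uniformly random line in $\ker[H\ A]$. Lemma 1 therefore applies to a standard Gaussian vector $(w^N,v)\in\mathbb C^m\times\mathbb C^N$ of the subspace $\ker[H\ A]$.

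The conditional covariance of this vector is $I-[H\ A]^\dagger(HH^\dagger+AA^\dagger)^{-1}[H\ A]$. As $N\to\infty$, $AA^\dagger\to I$ and the first column of $A$ tends to zero, both in probability. Also $|w^N|^2+|v|^2$ is a Gamma variable of shape $m+N-n$. Consequently,
$$\big(w^N,\ |v_1|^2,\ |v|^2/N\big)\Rightarrow(w,\mathcal E,1),$$
where $\mathcal E$ is a unit exponential independent of $w$.

By Lemma 1(b) and tightness of $\tau$, $p_{ij}$ has the law of some $U\tau$. Hence $\mathbb E\log p_{ij}\le-1+\log\mathbb E\tau$, which is (23).

Next, let $d=1/\theta$. Apply Lemma 1(a), giving each auxiliary coordinate weight $\pi_0/N$ and scale factor one. Let $Z$ equal $z_j/S$ with probability $\pi_j$, and $\mathcal E/S$ with probability $\pi_0$, the index being chosen independently. Then $\mathbb EZ=1$. The auxiliary coordinates are exchangeable and $z-\ell_u(z)$ is bounded and continuous, so (19) passes to the limit:
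$$\mathbb E\,\ell_u(Z)\ge\mathbb E\,\ell_u(Z_d).$$

The same inequality holds for $\tilde\ell_u(z)=\ell_u(z)-\ell_u(1)-\ell_u'(1)(z-1)$. Since $\ell_u''(z)=u^2z^{-3}e^{-u/z}$, this function is nonnegative, and
$$\int_0^\infty\tilde\ell_u(z)\frac{du}{u^2}=z-1-\log z,\qquad \int_0^\infty\tilde\ell_u(z)\frac{du}u=z\log z-z+1.$$
Tonelli's theorem yields $-\mathbb E\log Z\ge-\mathbb E\log Z_d$ and $\mathbb E[Z\log Z]\ge\mathbb E[Z_d\log Z_d]$. Substituting $\mathbb E\log\mathcal E=-\gamma$ and $\mathbb E[\mathcal E\log\mathcal E]=1-\gamma$ gives (21) and (22). ∎

### C. Proof of Theorem 2

By continuity, it suffices to prove the inequalities when all $\phi_{ij}>0$. Fix $\kappa>0$, and let $a,b,P$ be associated with $\kappa\Phi$. Set
$$z_j=\frac{y_j}{\kappa b_j},\qquad S_i=a_i+\sum_jP_{ij}z_j=a_i(1+Y_i).$$
Then $p_{ij}=P_{ij}z_j/S_i$. Adjoining $P_{i0}=a_i$ and $p_{i0}=a_i/S_i$ makes both $(P_{ij})_{j\ge0}$ and $(p_{ij})_{j\ge0}$ probability vectors.

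Write $D(x\|y)=x\log(x/y)-x+y\ge0$. We have $\mathbb E\log y_j=\mathbb E\log G_{jj}-\gamma$. By (14) and (15), we also have $\sum_i\mathbb E^{(i)}p_{ij}=1-\mathbb EG_{jj}$. Subtracting (3) from (16) and from (17), and using (5), gives
$$C(\Phi)-\bar C(\kappa\Phi)=\sum_i\mathbb E\Big[\log S_i-\sum_{j\ge1}P_{ij}(\log z_j+\gamma+\log\kappa)\Big]+\sum_j\mathbb ED(b_j\|G_{jj}),\tag{24}$$
$$C(\Phi)-\bar C(\kappa\Phi)=\sum_i\mathbb E^{(i)}\Big[\log S_i-\sum_{j\ge1}p_{ij}(\log z_j+\gamma-1+\log\kappa)\Big]-\sum_j\mathbb ED(G_{jj}\|b_j).\tag{25}$$

*Proof of (9) and (10).* Take $\kappa=1$. In (24), apply (21) with $\pi_j=P_{ij}$ for each $i$. In (25), apply (22) with the same weights to the matrix with row $i$ deleted. We obtain
$$\sum_i\Delta_-(\theta_i)+\sum_j\mathbb ED(b_j\|G_{jj})\le C-\bar C\le\sum_i\Delta_+(\theta_i)-\sum_j\mathbb ED(G_{jj}\|b_j).$$
Dropping the divergences gives (9). Comparing the two ends gives (10).

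*Proof of (8).* For $\kappa=e^{1-\gamma}$, the $i$th bracket in (25) equals $-\sum_{j\ge0}p_{ij}\log(p_{ij}/P_{ij})$, which is nonpositive.

For $\kappa=e^{1-\gamma}/2$, the $i$th term of the first sum in (24) equals
$$-\sum_{j\ge0}P_{ij}\,\mathbb E\log\frac{p_{ij}}{P_{ij}}-(1-a_i)(1-\log2).$$
Use (23) for $j\ge1$ and Jensen's inequality for $j=0$. This term is then at least $\sum_{j\ge0}P_{ij}\log(P_{ij}/\mathbb Ep_{ij})$, which is nonnegative.

*Optimality.* Let $H_0$ have a doubly stochastic profile $\Phi_0$. As $\rho\to\infty$, the formulas of Section II-A and monotone convergence give
$$C(\rho\Phi_0)-\bar C(\kappa\rho\Phi_0)\to\mathbb E\log|\det H_0|^2+n-n\log\kappa.$$

For a direct sum of i.i.d. $d\times d$ blocks, the classical Wishart formula gives
$$\mathbb E\log|\det H_0|^2=\frac nd\sum_{k=1}^d\psi(k)-n\log d=n\Delta_+(1/d)-n.$$
So the upper bound $\sum_i\Delta_+(\theta_i)$ is attained in the limit. Since $\Delta_+(1)=1-\gamma$, the upper constant in (8) cannot be lowered.

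For the lower constant, let $\Phi_0$ be the average of the identity and a cyclic shift. This is the cyclic version of the soft-handoff model studied in [19]. Then $\det H_0$ is the sum of two independent products of $n$ Gaussians. Jensen's formula for their relative phase shows that $\mathbb E\log|\det H_0|^2$ is the expected maximum of their log squared moduli. Each of these has mean $-n(\gamma+\log2)$ and variance $O(n)$, so
$$\mathbb E\log|\det H_0|^2=-n(\gamma+\log2)+O(\sqrt n).$$
For $\kappa>e^{1-\gamma}/2$, the limit above is therefore negative when $n$ is large. ∎

### D. Proof of Theorem 3

Let $v_1,\dots,v_m$ be independent standard Gaussian vectors in $\mathbb C^s$. Gaussian integration gives
$$e^{-s\mathcal I}=\mathbb E_v\exp\Big(-\sum_i\Big|\sum_jh_{ij}v_j\Big|^2\Big),\qquad \mathbb Ee^{-s\mathcal I}=\mathbb E\prod_i\det\Big(I+\sum_j\phi_{ij}v_jv_j^\dagger\Big)^{-1}.$$
The substitution $v_j\mapsto\sqrt{b_j}\,v_j$ introduces a factor $b_j^se^{(1-b_j)|v_j|^2}$. Using (3) and (5), we obtain
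$$\mathbb Ee^{-s(\mathcal I-\bar C)}=\mathbb E\exp\sum_i\Xi\Big(a_iI+\sum_jP_{ij}v_jv_j^\dagger\Big),\tag{26}$$
where $\Xi(S)=\operatorname{tr}(S-I)-\log\det S$ is convex. Zero rows of $\Phi$ contribute nothing and are omitted.

Decompose row $i$ of $P$ into its nonempty upper level sets $J$. This gives $P_{ij}=\sum_{J\ni j}\omega_{iJ}$, with $\omega_{iJ}\ge0$ and
$$\sum_J\omega_{iJ}=\theta_i,\qquad \sum_J\omega_{iJ}|J|=1-a_i.$$
Put $\lambda=1-\beta$, $X_J=|J|^{-1}\sum_{j\in J}v_jv_j^\dagger$, and
$$f_{iJ}=\exp\Big\{\frac{\lambda|J|}{1-a_i}\,\Xi\big(a_iI+(1-a_i)X_J\big)\Big\}.$$
By convexity, the integrand in (26) is at most $\prod_{i,J}f_{iJ}^{\omega_{iJ}/\lambda}$.

We use Finner's inequality [20], following the way bipartite partition functions are bounded in [21]. It states that $\mathbb E\prod_\alpha f_\alpha^{c_\alpha}\le\prod_\alpha(\mathbb Ef_\alpha)^{c_\alpha}$ for nonnegative functions of independent variables. The hypothesis is that, for each variable, the exponents $c_\alpha\ge0$ of the functions depending on it sum to at most one. For $v_j$ this sum is $(1-b_j)/\lambda\le1$. Since $\lambda\ge\frac12$, (11) will follow from
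$$\mathbb Ef_{iJ}\le\beta^{-3s^2}.\tag{27}$$

Write $k=|J|$, $a=a_i$, $X=X_J$ and $p=(\lambda k-s)_+$. Each eigenvalue $x$ of $X$ satisfies $a+(1-a)x\ge\max(a,x^{1-a})$. Hence
$$f_{iJ}\le a^{-s^2/(1-a)}\,e^{\lambda k\operatorname{tr}(X-I)}(\det X)^{-p},$$
where the last factor is one if $p=0$. The function $\log(1/a)/(1-a)$ decreases in $a$, and $\beta\le\min(a,\frac12)$. The first factor is therefore at most $\beta^{-2s^2}$.

It remains to show that $\Omega=\mathbb E[e^{\lambda k\operatorname{tr}(X-I)}(\det X)^{-p}]$ is at most $\beta^{-s^2}$.

If $p=0$, then $\lambda k\le s$. Since $\beta\log(1/\beta)\le\lambda$,
$$\Omega=(e^{-\lambda}/\beta)^{ks}\le\beta^{-\lambda ks}\le\beta^{-s^2}.$$

If $p>0$, then $k>s$ and $k-p=\beta k+s$. The complex Wishart integral gives
$$\Omega=e^{-\lambda ks}k^{ps}\beta^{-s(\beta k+s)}\prod_{l=0}^{s-1}\frac{\Gamma(k-p-l)}{\Gamma(k-l)},$$
where $\Gamma$ now denotes the Gamma function. Because $\psi$ is increasing and $\psi(x+1)\ge\log x$,
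$$\log\frac{\Gamma(k-l)}{\Gamma(k-p-l)}\ge\int_{\beta k}^{k-s}\log x\,dx\ge p\log k+k\int_\beta^1\log x\,dx=p\log k-\lambda k-\beta k\log\beta.$$
Substitution gives $\Omega\le\beta^{-s^2}$. This proves (27) and (11).

For $t>0$, take $s=\lceil t/(2V)\rceil$. By Markov's inequality, the left side of (12) is at most
$$e^{s((s-1)V-t)}\le e^{-st/2}\le e^{-t^2/(4V)}.\qquad∎$$
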